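# A classification of the weight functions for which iterative Mahalanobis reweighting converges

Claude

*Autonomous unpublished manuscript*

**Abstract**
Weighted kernel point projection (WKPP), like the $k$-step W-estimator behind it, alternates between computing a weighted mean and covariance matrix and reweighting the observations by a function $g$ of their squared Mahalanobis distances. We determine the non-increasing $g$ for which this iteration cannot oscillate. In every dimension $p\ge3$, under a condition on $g$ near the centre, every non-degenerate run converges if and only if $(1+x)g(x)$ is non-decreasing, or $g$ is a Student, Welsch or Tukey weight or a single step. For every other weight, including Huber's scatter weight and Hampel's weight, we construct a smooth density whose large samples make the iteration oscillate forever. A fixed fraction of the observations then changes outlier status at each step. No smoothness of $g$ is assumed.

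**Keywords** Iterative reweighting · Neimark–Sacker bifurcation · Outlier detection · W-estimator

**Mathematics Subject Classification** 62H12 · 62G35 · 37G15

## 1 Introduction

A long-standing way to protect the mean and the covariance matrix from outliers is to downweight distant observations, recompute both, and repeat (Gnanadesikan and Kettenring 1972; Hampel et al. 1986). The statistical effect of one such step is well understood (Lopuhaä 1999). Heinonen et al. (2025) carried the procedure over to metric space and kernel data under the name WKPP, where the weights determine both an embedding and a ranking of the outliers.

If the weights do not settle, both outputs depend on when the user stops. Heinonen et al. proved convergence for a regularized, uncentred version with $g(x)=x$. They identified centring and general weight functions as the obstacles to going further, and left speed and monotonicity open. Their simulations suggested that the full iteration nearly always converges.

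This work treats the full iteration and finds that convergence depends on the exact algebraic form of $g$. Tukey's biweight and hard rejection can never oscillate, while the similar-looking weights of Hampel and Andrews can.

The closest general theory concerns M-estimation, where the weighted scatter is divided by $n$. That algorithm decreases an objective function for non-increasing weights; see Kent and Tyler (1991), Arslan (2004) and Dümbgen et al. (2015). Yi and Tyler (2026) show that adding a penalty can destroy its convergence. WKPP divides by the sum of the weights instead, so the usual objective is not available.

For this normalization, objectives are known in special cases. These include $g(x)=1/(c+x)$ (Kent et al. 1994; Meng and van Dyk 1997) and, after rescaling, exponential weights (Fujisawa and Eguchi 2008). Our objective extends them and is related to the power entropies of Eguchi et al. (2011) and the concentration step of Rousseeuw and Van Driessen (1999). Uncentred power weights lead to Lewis weights (Cohen and Peng 2015; Padmanabhan 2026). Our contraction argument combines that of Cohen and Peng with the lifting to dimension $p+1$ of Kent and Tyler (1991). We know of no earlier converse to any of these results.

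The contributions are as follows.

- We prove that the centred, unregularized iteration contracts for slowly changing weights, at a rate free of the data and the dimension.
- We give one decreasing objective for the Student, Welsch, Tukey and step weights, and prove convergence of the whole sequence.
- As the main result, we prove that these two mechanisms are the only ones.

Section 2 states the classification and Sect. 3 the three theorems behind it. Section 4 applies it to standard weights, and Sect. 5 describes what remains open. Appendix A collects two facts on dynamical systems and Appendix B contains the proofs.

## 2 Characterization of convergence

Let $z_1,\dots,z_n\in\mathbb R^p$ not lie in a hyperplane. Let $\Theta$ be the set of pairs $\theta=(\mu,S)$ with $S$ positive definite, and put
$$b_\theta(z)=(z-\mu)^\top S^{-1}(z-\mu).$$
For a probability vector $w$, let $\theta(w)$ be the $w$-weighted mean and covariance matrix. Given $g:[0,\infty)\to[0,\infty)$, the *run* started from $w_0$ is
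$$\theta_k=\theta(w_{k-1}),\qquad w_{k,i}=\frac{g\{b_{\theta_k}(z_i)\}}{\sum_j g\{b_{\theta_k}(z_j)\}},\qquad k\ge1. \tag{1}$$

This is the loop of WKPP, with $z_i$ the rows of the matrix of $p$ leading eigenvectors of the centred kernel matrix. The weights are affine invariant, so every configuration in $\mathbb R^p$ arises in this way. Statements about all data sets in $\mathbb R^p$ are therefore statements about all metric space or kernel data with dimension parameter $p$.

**Definition 1** A run *collapses* if some step is undefined or $\inf_k\det S_k=0$. It *oscillates* if it does not collapse and $w_k$ does not converge.

Collapse is the familiar exact-fit phenomenon, in which the weights concentrate on a hyperplane. Our subject is oscillation.

**Definition 2** A weight function is of *Pareto type* if, for some $c,\gamma>0$, it is a positive multiple of
$$(1+x/c)^{-\gamma}\ \ \text{(Student)},\qquad e^{-x/c}\ \ \text{(Welsch)},\qquad (1-x/c)_+^{\gamma}\ \ \text{(Tukey)},$$
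or if it is non-zero, non-increasing and constant on both $[0,c)$ and $(c,\infty)$ (step).

The first three families are the generalized Pareto survival functions.

**Condition A** We have $g(0)>0$, and $(1+x)^\kappa g(x)$ is non-decreasing on $[0,p+\delta]$ for some $\kappa\in(0,1)$ and $\delta>0$.

The weighted average of the squared distances is always $p$. Condition A thus says that strong downweighting begins only beyond the typical distance. It holds whenever $g$ is a positive constant on $[0,c]$ for some $c>p$.

**Theorem 1** *Let $p\ge3$, and let $g$ be non-increasing and satisfy Condition A. The following are equivalent.*

*(a) No run on any data set in $\mathbb R^p$ oscillates.*

*(b) Either $(1+x)g(x)$ is non-decreasing on $[0,\infty)$, or $g$ is of Pareto type.*

*If $g(x)\to0$ as $x\to\infty$, they are also equivalent to:*

*(c) No run started from equal weights oscillates.*

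For redescending weights, where $xg(x)\to0$, the first alternative in (b) is impossible. Convergence is then guaranteed only for the Student, Welsch and Tukey families and for hard rejection.

## 3 Convergence and oscillation of the weights

Theorem 1 follows from the three theorems of this section. The first two hold for all $p\ge1$ and do not need Condition A.

### 3.1 Slowly changing weights

Write $F$ for the map $w_{k-1}\mapsto w_k$. On positive probability vectors, Hilbert's metric is
$$d_H(v,w)=\max_i\log(v_i/w_i)-\min_i\log(v_i/w_i).$$

**Theorem 2** *Let $g>0$ be monotone, with $|\log g(x)-\log g(x')|\le\kappa\,|\log(1+x)-\log(1+x')|$ for all $x,x'$. Then $d_H(Fv,Fw)\le\kappa\, d_H(v,w)$. Moreover:*

*(i) If $\kappa<1$, all runs with $S_1$ non-singular converge to the same positive vector $w_*$. From equal weights, $d_H(w_k,w_*)\le\kappa^{k+1}(\log n)/(1-\kappa)$.*

*(ii) If $\kappa=1$ and $g$ is non-increasing, no run oscillates.*

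The hypothesis of (ii) is the first alternative in Theorem 1(b). Part (i) also covers increasing weights.

### 3.2 Weights of Pareto type

With $b_i=b_\theta(z_i)$, define $\Lambda(\theta)=\log\det S+\Omega(\theta)$, where
$$\Omega(\theta)=\begin{cases}\dfrac{c+p}{1-\gamma}\log\dfrac1n\sum_i(c+b_i)^{1-\gamma}&\text{(Student)},\\[2mm] -c\log\sum_ie^{-b_i/c}&\text{(Welsch)},\\[1mm] -\dfrac{c-p}{1+\gamma}\log\sum_i(c-b_i)g(b_i)&\text{(Tukey, and step with }\gamma=0).\end{cases}$$
The first line is read as a limit when $\gamma=1$.

**Theorem 3** *Let $g$ be of Pareto type, with $c>p$ in the Tukey and step cases. For $k\ge2$, we have $\Lambda(\theta_{k+1})<\Lambda(\theta_k)$ whenever $\theta_k,\theta_{k+1}\in\Theta$ are distinct. No run oscillates.*

*For $g(x)=x^{-\gamma}$, $\gamma>0$, no run along which the distances stay bounded away from zero oscillates.*

For non-constant $g$, the restriction $c>p$ follows from Condition A. The last assertion covers the decreasing power weights used by Heinonen et al. (2025).

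### 3.3 All other weights

**Theorem 4** *Let $p\ge3$, and let $g$ be non-increasing and satisfy Condition A. Suppose that Theorem 1(b) fails. Then there are a positive $C^\infty$ density $f$ with Gaussian tails, a point $\theta^\circ\in\Theta$ and an integer $N$ such that the following hold for an i.i.d. sample from $f$.*

*(i) Almost surely, for all large $n$, the run started from $w_{0,i}\propto g\{b_{\theta^\circ}(z_i)\}$ oscillates.*

*(ii) For each cut-off $x>0$ there is $\delta_x>0$ such that, almost surely, for all large $n$ and all $k\ge N$, the flagged sets $\{i:b_{\theta_k}(z_i)>x\}$ at steps $k$ and $k+1$ differ in at least $\delta_x n$ observations.*

*(iii) If $g$ vanishes at infinity, (i) and (ii) also hold for the run started from equal weights.*

The density is a small perturbation of a Gaussian mixture on the vertices of a simplex, with three outlying clusters. Because $(1+x)g(x)$ decreases somewhere, the cluster sizes can be tuned so that shifting weight among these three clusters is neutral to first order. Because $g$ is not of Pareto type, the neutral plane can then be made to rotate. We choose the direction of rotation that produces an attracting closed curve. Finally, a small change far out in the tails steers the equal-weight start onto that curve.

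## 4 Examples

Table 1 applies the results to some standard weights.

**Table 1** Behaviour of iteration (1) for $p\ge3$ and $c>p$

| Weight function | Behaviour | Theorem |
|---|---|---|
| $(1+x)^\alpha$, $-1<\alpha<1$ | contracts by $\lvert\alpha\rvert$ | 2 |
| Huber's location weight $\min(1,\sqrt{c/x})$ | contracts by $(1+c)/(2c)$ | 2 |
| $\min\{1,(1+c)/(1+x)\}$ | never oscillates | 2 |
| Hard rejection at $c$ | never oscillates | 3 |
| Biweight $(1-x/c)_+^2$ | never oscillates | 3 |
| Huber's scatter weight $\min(1,c/x)$ | can oscillate | 4 |
| Hampel's three-part weight, flat on $[0,c]$ | can oscillate | 4 |
| Andrews' sine weight with a large cut-off | can oscillate | 4 |

In the last three rows, oscillation can occur from equal weights. Among redescending weights that are flat on $[0,c]$, only hard rejection is safe, so any softening of its edge loses the guarantee.

For $g(x)=x^\alpha$, the proof of Theorem 2 gives the factor $|\alpha|(1+1/x_0)$ between weight vectors whose squared distances all exceed $x_0$. This is consistent with the simulations of Heinonen et al., where the speed depended on $\alpha$ only through $|\alpha|$ and improved with $p$.

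## 5 Discussion

Theorem 1 reduces a question about all data sets to an inspection of $g$. A user of WKPP who wants both redescending weights and a convergence guarantee should choose a weight of Pareto type.

Theorem 4 is an existence result. It gives no bound on the required sample size or on the amplitude of the oscillation, and it does not say how often oscillation occurs in practice. The converse also remains open for $p\le2$ and for weights that violate Condition A.

For increasing weights we have only the sufficient condition of Theorem 2(i). Some restriction is needed. Take $p=1$, $g(x)=x^\alpha$ and data with two values of multiplicities $n_1\ne n_2$. The log-odds $u$ of their total weights obeys $u\mapsto\log(n_1/n_2)-2\alpha u$, so the run from equal weights fails to converge for $\alpha\ge1/2$. We do not know whether $0<\alpha<1/2$ is always safe.

## Appendix A: Invariant manifolds and bifurcation

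All maps below are smooth and fix a point $\theta_*$.

**Fact 1** (strong stable manifold) *Suppose that $J=DT_0(\theta_*)$ is the identity on a plane $E$, and that its remaining eigenvalues have modulus less than $\varrho<1$. There are open neighbourhoods $U_0\subset U$ of $\theta_*$ and a $C^1$ function $\Psi(\theta,T)\in E$, defined for $\theta\in U_0$ and $T$ close to $T_0$ in $C^3$, with two properties. First, $D_\theta\Psi$ is the identity on $E$. Second, $\Psi(\theta,T)=0$ if and only if the $T$-orbit of $\theta$ stays in $U$ and equals $\theta_*+O(\varrho^k)$.*

This follows by the method of Irwin (1970). Let $\Pi$ be the spectral projection onto $E$. Cut off $X(\xi)=T(\theta_*+\xi)-\theta_*-J\xi$ so that its Lipschitz constant is small. For $\xi=\theta-\theta_*$, the equations
$$\xi_k=J^k(I-\Pi)\xi+\sum_{0\le j<k}J^{k-1-j}(I-\Pi)X(\xi_j)-\sum_{j\ge k}\Pi X(\xi_j)$$
define a $C^1$ uniform contraction in the norm $\sup_k\varrho^{-k}|\xi_k|$. Take $\Psi=\Pi(\xi-\xi_0)$.

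**Fact 2** (Neimark–Sacker theorem with centre manifold reduction; Kuznetsov 2004, Sect. 4.7 and Chap. 5; Carr 1981, Sect. 2.8) *Let $T_u$ be a smooth finite-dimensional family. Suppose that $DT_{u_*}(\theta_*)$ has simple eigenvalues $e^{\pm i\tau}$ with $0<|\tau|<\pi/2$, and that the others lie in the open unit disc. Write the map on the centre manifold as $\zeta\mapsto e^{i\tau}\zeta+\sum_{2\le j+l\le3}a_{jl}\zeta^j\bar\zeta^l+O(|\zeta|^4)$. Suppose that*
$$l_1=\operatorname{Re}(e^{-i\tau}a_{21})-\operatorname{Re}\Big\{\frac{(1-2e^{i\tau})e^{-2i\tau}}{1-e^{i\tau}}a_{20}a_{11}\Big\}-\tfrac12|a_{11}|^2-|a_{02}|^2<0. \tag{A1}$$
*Then every neighbourhood $U$ of $\theta_*$ contains an open neighbourhood $U_1$ with the following property. For all $u$ near $u_*$ at which the two critical eigenvalues lie outside the unit circle, $T_u$ has an asymptotically stable invariant closed curve without fixed points. Every orbit starting in $U_1$ stays in $U$ and tends either to this curve or to $\theta_*$.*

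The hypotheses of Fact 2 depend only on the derivatives of $T_{u_*}$ at $\theta_*$ up to order three.

## Appendix B: Proofs

Throughout, $\tilde z=(1,z^\top)^\top$.

**Proof of Theorem 2** Put $M(w)=\sum_iw_i\tilde z_i\tilde z_i^\top$ and $b_i(w)=b_{\theta(w)}(z_i)$. Block inversion gives $1+b_i(w)=\tilde z_i^\top M(w)^{-1}\tilde z_i$.

Let $t$ and $-s$ be the maximum and minimum of $\log(v_i/w_i)$. Then $s,t\ge0$ and $e^{-s}M(w)\preceq M(v)\preceq e^tM(w)$, so
$$e^{-t}\{1+b_i(w)\}\le1+b_i(v)\le e^{s}\{1+b_i(w)\}. \tag{B1}$$
Hence $\log g\{b_i(v)\}-\log g\{b_i(w)\}$ lies in $[-\kappa s,\kappa t]$ if $g$ is non-increasing, and in $[-\kappa t,\kappa s]$ otherwise. This proves the Lipschitz bound.

Part (i) follows from Banach's theorem. For equal weights $1\le1+b_i\le n$, so $d_H(w_0,w_1)\le\kappa\log n$.

For (ii), a non-collapsing run stays, for $k\ge1$, in a compact subset of the open simplex. The distances $d_H(w_k,w_{k+1})$ decrease to some $\Delta$. Let $v_0$ be a limit point and $v_k=F^kv_0$, so that $d_H(v_k,v_{k+1})=\Delta$ for all $k$. Suppose $\Delta>0$. Let $t_k$ be the maximum of $\log(v_{k+1,i}/v_{k,i})$, attained on the index set $I_k$.

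Since no contraction occurs, each $i\in I_{k+1}$ gives equality on the left of (B1) for $(v,w)=(v_{k+1},v_k)$. The positive semi-definite matrix $M(v_{k+1})^{-1}-e^{-t_k}M(v_k)^{-1}$ therefore annihilates $\tilde z_i$. With $y=M(v_{k+1})^{-1}\tilde z_i$, this yields
$$\sum_j(e^{t_k}v_{k,j}-v_{k+1,j})(\tilde z_j^\top y)^2=0.$$
All terms are non-negative and $\tilde z_i^\top y>0$, so $i\in I_k$.

The sets $I_k$ are thus nested and share an index $i$. In the same way, the sets of minimizers share an index $j$. Then $v_{k,i}/v_{k,j}$ grows like $e^{k\Delta}$, contradicting compactness. So $\Delta=0$ and $v_0$ is a fixed point. Non-expansiveness now gives $w_k\to v_0$. □

**Proof of Theorem 3** Let $\beta=1/(c+p)$ in the Student case, $\beta=0$ in the Welsch case and $\beta=-1/(c-p)$ otherwise. Put
$$\ell_\beta(x)=\beta^{-1}\log\{1+\beta(x-p)\},\qquad \ell_0(x)=x-p,\qquad B(\theta,\theta')=\operatorname{tr}(S^{-1}S')+b_\theta(\mu').$$
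Fix $k\ge2$ and write $\theta=\theta_k$, $w=w_k$ and $\theta'=\theta_{k+1}$. Then $\sum_iw_ib_{\bar\theta}(z_i)=B(\bar\theta,\theta')$ for every $\bar\theta$.

The value $\Omega(\theta)$ is finite. In the Tukey case this holds because some $b_i\le p$. In the step case, with $g_i^-$ the unnormalized weights of the previous step,
$$\sum_i(c-b_i)g(b_i)\ge\sum_i(c-b_i)g_i^-=(c-p)\sum_ig_i^->0.$$

For $\beta\ne0$, the function $e^{\beta\Omega}$ is positively homogeneous of degree one in the variables $1+\beta(b_i-p)$. It is concave for $\beta>0$ and convex for $\beta<0$. At $\theta$ it has a gradient, or subgradient, proportional to $w$. Its tangent inequality, or Jensen's inequality when $\beta=0$, gives
$$\Omega(\bar\theta)-\Omega(\theta)\le\ell_\beta\{B(\bar\theta,\theta')\}-\ell_\beta\{B(\theta,\theta')\} \tag{B2}$$
wherever the right side is defined.

Take $\bar\theta=\theta'$, and note that $B(\theta',\theta')=p$ and $\ell_\beta\ge\ell_{1/(c+p)}$. Let $\sigma_j$ be the eigenvalues of $S^{-1}S'$, let $u=\{c+B(\theta,\theta')\}/(c+p)$, and let $\chi(t)=t-1-\log t$. Then
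$$\Lambda(\theta)-\Lambda(\theta')\ge(c+p)\log u-\sum_j\log\sigma_j=c\,\chi(1/u)+\sum_j\chi(\sigma_j/u)+b_\theta(\mu')/u. \tag{B3}$$
This is positive unless $\theta'=\theta$. In the step case there are finitely many possible weight vectors, so a non-collapsing run is eventually constant.

In the other cases, a non-collapsing run has compact closure, near which $\Lambda$ is $C^1$. By (B3), $\Lambda(\theta_k)-\Lambda(\theta_{k+1})\ge C^{-1}|\theta_{k+1}-\theta_k|^2$, so the steps tend to zero. Since (B2) is an equality at $\bar\theta=\theta$,
$$\nabla\Lambda(\theta)=\nabla_\theta\big[\log\det S+\ell_\beta\{B(\theta,\theta')\}\big].$$
The right side is smooth near the diagonal $\theta=\theta'$ and vanishes on it. Hence $|\nabla\Lambda(\theta_k)|\le C|\theta_{k+1}-\theta_k|$ for large $k$.

We conclude as in Absil et al. (2005). Let $\theta_\infty$ be a limit point and put $\Lambda_k=\Lambda(\theta_k)-\Lambda(\theta_\infty)$. If some $\Lambda_k$ is zero, the run is eventually constant.

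Otherwise we use that $\Lambda$ is definable in the real exponential field, which is o-minimal (Wilkie 1996). Kurdyka's inequality (Kurdyka 1998; Attouch et al. 2010) gives a continuous, concave, increasing $\phi$ with $\phi(0)=0$ such that $\phi'(\Lambda_k)|\nabla\Lambda(\theta_k)|\ge1$ for $\theta_k$ near $\theta_\infty$. For such large $k$,
$$\phi(\Lambda_k)-\phi(\Lambda_{k+1})\ge C^{-2}|\theta_{k+1}-\theta_k|.$$
Summing shows that the run eventually stays near $\theta_\infty$ and has finite length. So $\theta_k$ and $w_k$ converge.

For $g(x)=x^{-\gamma}$, use the Student formulas with $c=0$. Both $\Lambda$ and the weights depend only on $\hat\theta=(\mu,S/\det(S)^{1/p})$. Now (B3) is at least $C^{-1}|\hat\theta'-\hat\theta|^2$, and the gradient vanishes when $\hat\theta'=\hat\theta$. The same argument applies to $\hat\theta_k$. □

The proof of Theorem 4 uses three lemmas. Its hypotheses are in force from here on.

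For a Schwartz function $f$, put
$$M_f(\theta)=\int g\{b_\theta(z)\}\,\tilde z\tilde z^\top f(z)\,dz.$$
The substitution $z=\mu+S^{1/2}y$ shows that $M_f$ is $C^\infty$ in $\theta$. For $f>0$, let $T_f(\theta)$ be the mean and covariance matrix of the density proportional to $g(b_\theta)f$. This is a smooth function of $M_f(\theta)$. Let $\theta_1(f)$ be the mean and covariance matrix of the density proportional to $f$. We call the $T_f$-orbit of $\theta_1(f)$ the *default orbit*.

Let $\nu_\theta$ be the positive measure $-g'\{b_\theta(z)\}\,dz$, with $g'$ a distributional derivative. At $\theta_*=(0,I)$, in polar coordinates $z=\sqrt x\,\omega$, it is $\nu=\frac12x^{p/2-1}\{-dg(x)\}\,d\omega$. For a tangent vector $\xi=(\dot\mu,\dot S)$ at $\theta$, put $q_\xi=-D_\theta b_\theta[\xi]$. Then
$$DM_f(\theta)[\xi]=\int q_\xi\,\tilde z\tilde z^\top f\,d\nu_\theta .$$

At $\theta_*$ we have $q_\xi(z)=2\dot\mu^\top z+z^\top\dot Sz$. Put $r_\xi=q_\xi-\operatorname{tr}\dot S$. The map $\xi\mapsto r_\xi$ is a bijection onto the space $\mathcal R$ of polynomials of degree at most two with zero standard normal mean. We use the inner product $\langle\xi,\xi'\rangle=2\dot\mu^\top\dot\mu'+\operatorname{tr}(\dot S\dot S')$.

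Suppose $T_f$ fixes $\theta_*$, and scale $f$ so that $\int g(|z|^2)f=1$. Then $J=DT_f(\theta_*)$ satisfies
$$\langle J\xi,\xi'\rangle=\int q_\xi\, r_{\xi'}\,f\,d\nu. \tag{B4}$$

**Lemma 1** *There is a Gaussian mixture $f_0$, invariant under a finite orthogonal group $\mathcal G$, with the following properties. Here $V$ denotes the space of tangent vectors with zero $\mathcal G$-average.*

*(a) The default orbit converges geometrically to the fixed point $\theta_*=(0,I)$.*

*(b) The Jacobian at $\theta_*$ is the identity on a plane $E\subset V$, and its remaining eigenvalues lie in the open unit disc.*

*(c) The polynomials $q_1,q_2$ of a basis of $E$ are coprime, and their quadratic parts are linearly independent.*

**Proof of Lemma 1** Let $v_1,\dots,v_{p+1}$ be the vertices of a regular simplex centred at zero, with barycentric coordinates $\lambda_j(z)$. Let $\mathcal G$ permute the first three and the last $p-2$ vertices separately. If the vertices carry positive weights $m$, then
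$$1+b_{\theta(m)}(z)=\sum_j\lambda_j(z)^2/m_j. \tag{B5}$$
Parametrize the invariant weights by $u=\log(m_1/m_4)$ and write $\theta[u]$ for $\theta(m)$. Then $d\log m_1/du=1-3m_1$ and $d\log m_4/du=-3m_1$.

By Condition A and the monotonicity of $g$, there are continuity points $p<x_1<x_2$ with $(1+x_2)g(x_2)<(1+x_1)g(x_1)$. With $\kappa$ from Condition A, choose $\varepsilon>0$ so small that
$$(1+x_2)^{1+2\varepsilon}g(x_2)<(1+x_1)^{1+2\varepsilon}g(x_1) \tag{B6}$$
and, for some $\varrho_0<1$,
$$(1-3m_1)(1+\varepsilon)+3m_1\kappa<\varrho_0\quad\text{whenever } m_1\ge1/(1+x_2). \tag{B7}$$
Let $\underline u<0$ correspond to $m_1=1/(1+x_2)$.

*Step 1: estimates.* Let $\varphi_j$ be the density of $N(v_j,\sigma^2I)$, and put
$$G_j(\theta)=\int g(b_\theta)\varphi_j\,dz,\qquad N_j(\theta)=\int\varphi_j\,d\nu_\theta .$$
As $\sigma\to0$, uniformly on a compact neighbourhood of the arc $\{\theta[u]:\underline u\le u\le0\}$, we have
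$$\int\pi\varphi_j\,d\nu_\theta=N_j(\theta)\{\pi(v_j)+o(1)\}+O(\sigma^2)\quad\text{for each polynomial }\pi, \tag{B8}$$
$$M_{\varphi_j}(\theta)=G_j(\theta)\tilde v_j\tilde v_j^\top+O\big(\sigma^2\{1+N_j(\theta)\}\big), \tag{B9}$$
$$N_j(\theta')=N_j(\theta)\{1+o(1)\}+o(1)\quad\text{if }|\theta'-\theta|\le\sigma^{3/2}. \tag{B10}$$

Indeed, $\nu_\theta$ has polynomial growth, so the region $|z-v_j|>\sigma^{0.9}$ contributes less than any power of $\sigma$. This gives (B8). For (B9), expand $\tilde z\tilde z^\top$ around $v_j$ and use Stein's identity
$$\int g(b_\theta)(z-v_j)\varphi_j\,dz=-\sigma^2\int\nabla b_\theta\,\varphi_j\,d\nu_\theta.$$
For (B10), write $N_j(\theta)=\det(S)^{1/2}\int\varphi_j(\mu+S^{1/2}y)\,d\nu(y)$. On the region that matters, replacing $\theta$ by $\theta'$ changes the Gaussian exponent by $O(\sigma^{0.9+1.5-2})=o(1)$.

*Step 2: the neutral range.* Along the arc put $\eta_j=N_j/(m_jG_j)$. By (B5) and (B8),
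$$\frac{d\log G_j}{d\log m_j}=\eta_j\{1+o(1)\}+O(\sigma^2/G_j). \tag{B11}$$
For $u\le0$ the squared distance of $v_4$ is at most $p$. Condition A therefore gives $G_4\ge g(p)/2$ and $\eta_4\le\kappa+o(1)$. At $u=0$, symmetry gives $G_1=G_4$ and $\eta_1=\eta_4$.

Let $[u^*,0]$ be the largest interval of this form within $[\underline u,0]$ on which $\eta_1\le1+\varepsilon$. On it, (B11) and Gronwall's inequality bound $G_1$ below, uniformly in small $\sigma$. Hence $d\log G_1/d\log m_1\le1+2\varepsilon$ there.

If $u^*=\underline u$ for arbitrarily small $\sigma$, integrating this bound contradicts (B6), since $G_1\to g(x_i)$ at $m_1=1/(1+x_i)$. So $\eta_1(u^*)=1+\varepsilon$ for small $\sigma$.

*Step 3: the default orbit.* For $y\in[u^*,0]$, let
$$f^y=e^a\sum_{j\le3}\varphi_j+\sum_{j>3}\varphi_j,\qquad \Phi(u)=a+\log G_1(\theta[u])-\log G_4(\theta[u]),$$
where $a$ is chosen so that $\Phi(y)=y$. Write $T=T_{f^y}$. All bounds below are uniform in $y$. By (B7), (B10) and (B11), we have $-C\sigma^2\le\Phi'\le\varrho_0$ within distance $\sigma^{1.6}$ of $[u^*,0]$.

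Consider the $\sigma^{3/2}$-neighbourhood of $\{\theta[u]:u^*\le u\le0\}$. There the $N_j$ are bounded, so the $G_j$ have bounded derivatives and are bounded below. For invariant $\theta$ in this neighbourhood, (B9) gives
$$T(\theta)=\theta\big[a+\log G_1(\theta)-\log G_4(\theta)\big]+O(\sigma^2).$$
Also $\theta_1(f^y)=\theta[a]+O(\sigma^2)$ and $a=\Phi(0)$.

By induction, the default orbit is $\theta[u_k]+O(\sigma^2)$, where $u_0=0$, $u_{k+1}=\Phi(u_k)+O(\sigma^2)$ and
$$-C'\sigma^2\le u_k-y\le\varrho_0^k|y|+C'\sigma^2 .$$
It is therefore eventually within $O(\sigma^2)$ of $\theta[y]$.

By (B8)–(B10), $DT=J^0+o(1)$ within distance $\sigma^{3/2}$ of $\theta[y]$. Here, with all quantities evaluated at $\theta[y]$,
$$J^0\xi=D\theta(m)[\dot m],\qquad \dot m_j=m_j\Big(d_j-\sum_lm_ld_l\Big),\qquad d_j=\eta_jm_jq_\xi(v_j).$$
By (B5), the eigenvalues of $J^0$ are:

- $\eta_1$ twice, for transfers of weight among the first three vertices;
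- $\eta_4$ with multiplicity $p-3$, for transfers among the other vertices;
- $(1-3m_1)\eta_1+3m_1\eta_4\le\varrho_0$, along the arc;
- zero for all the rest.

On invariant vectors, $J^0$ is bounded, has rank at most one, and has trace in $[0,\varrho_0]$. Fix $\varrho_1\in(\varrho_0,1)$. On these vectors the norm $\sum_{k\ge0}\varrho_1^{-k}|(J^0)^k\xi|$ is uniformly equivalent to the Euclidean one.

In this norm $T$ is a contraction of the ball of invariant points with centre $\theta[y]$ and radius $\sigma^{1.6}$. Its unique fixed point there, $\theta^y=\theta[y]+O(\sigma^2)$, is continuous in $y$ and attracts the default orbit geometrically.

*Step 4: tuning.* Let $V_2\subset V$ be the isotypic component of the two-dimensional irreducible representation of the permutations of $v_1,v_2,v_3$. After standardizing $\theta^y$ to $(0,I)$, we have $\operatorname{tr}\dot S=0$ on $V$. By (B4), $DT(\theta^y)$ is self-adjoint on $V_2$. Its eigenspaces there have even dimension.

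The largest eigenvalue on $V_2$ is continuous in $y$ and equals $\eta_1(y)+o(1)$. It is below one at $y=0$ and above one at $y=u^*$. Choose $y$ where it equals one. For small $\sigma$, comparison with $J^0$ gives (b).

By the spectral gap and (B5), the plane $\{q_\xi:\xi\in E\}$ tends to the span of $\lambda_1^2-\lambda_2^2$ and $\lambda_2^2-\lambda_3^2$ as $\sigma\to0$. Since $p\ge3$, the linear parts of $\lambda_1,\lambda_2,\lambda_3$ are independent. The limiting pair thus has the properties in (c), and both properties are open. Fix a small $\sigma$ and standardize. □

From now on, scale $f_0$ so that $\int g(|z|^2)f_0=1$. The next lemma is the only place where we use that $g$ is not of Pareto type.

**Lemma 2** *Let $\mathcal P$ be the space of polynomials of degree at most four that vanish at zero. Every linear functional on $\mathcal P$ has the form $\pi\mapsto\int\pi h\,d\nu$ for some $h\in C_c^\infty$ with $M_h(\theta_*)=0$.*

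**Proof of Lemma 2** Otherwise, by finite-dimensional duality, $\pi_2\,g(|z|^2)\,dz=\pi\,d\nu$ for some non-zero $\pi\in\mathcal P$ and some polynomial $\pi_2$ of degree at most two.

Write $\pi_2=\sum_YA_Y(|z|^2)Y(z)$ and $\pi=\sum_YB_Y(|z|^2)Y(z)$ in an orthogonal basis of homogeneous harmonic polynomials. Integration over spheres gives $A_Y\,g\,dx=-B_Y\,dg$ on $(0,\infty)$ for every $Y$.

If $\deg Y\ge1$, then $A_Y$ is constant and $B_Y$ is affine. If $Y=1$, then $A_Y$ and $B_Y(x)/x$ are affine. In that case $A_Y(x)g(x)/x$ is integrable near zero, so $A_Y(0)=0$ and we may divide by $x$. Choosing $Y$ with $B_Y\ne0$, we obtain in either case
$$A\,g\,dx=-(B_0+B_1x)\,dg,\qquad(B_0,B_1)\ne0 .$$

If $B_1=0$, then $g$ is exponential or constant. Otherwise $g$ is a multiple of $|x-x_0|^{-A/B_1}$ on each side of $x_0=-B_0/B_1$. Recall that $g$ is bounded and non-increasing, and is continuous and positive at zero. For $x_0\le0$ this leaves a Student weight or a constant. For $x_0>0$ it leaves a Tukey weight or a step. All of these are of Pareto type, a contradiction. □

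**Lemma 3** *There is a finite-dimensional space $\mathcal H\subset C_c^\infty$, with $M_h(\theta_*)=0$ for $h\in\mathcal H$, such that $f_0+\mathcal H$ contains functions $f_1$ arbitrarily close to $f_0$ with two properties. First, $T_{f_1}$ satisfies the hypotheses of Fact 2. Second, arbitrarily small changes of $f_1$ within $f_0+\mathcal H$ move the critical eigenvalues outside the unit circle.*

**Proof of Lemma 3** Let $\mathcal H$ be spanned by the function in Step 1 below and by functions representing a basis of the functionals in Lemma 2. Small perturbations from $\mathcal H$ preserve positivity, the fixed point and the normalization in (B4).

Let $\Pi$ be the spectral projection onto $E$, and put $Q(\xi)=\frac12\Pi D^2T_f(\theta_*)[\xi,\xi]$ for $\xi\in E$. At $f_0$, the Jacobian preserves $V$ and $V^\perp$ and is self-adjoint on $V$. So $\Pi$ is orthogonal there.

*Step 1: the quadratic terms.* Let $h(z)=\psi(|z|^2)Y(z)$, where $\psi\in C_c^\infty(0,\infty)$ and $Y$ is a homogeneous harmonic polynomial of degree six. On spheres, $Y$ is orthogonal to all polynomials of lower degree. Hence $M_h$ and $DM_h$ vanish at $\theta_*$.

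For $\xi,\xi'\in E$, adding $h$ to $f_0$ changes $\langle D^2T_f(\theta_*)[\xi,\xi],\xi'\rangle$ by
$$\frac12\int g''(x)\psi(x)x^{5+p/2}\,dx\ \int_{\mathbb S^{p-1}}\hat q_\xi^2\,\hat q_{\xi'}\,Y\,d\omega .$$
Here hats denote quadratic parts and $g''$ is a distribution. Since $g$ is not affine, the first factor is non-zero for some $\psi$.

A non-zero cubic form in $\hat q_1,\hat q_2$ factors over $\mathbb C$ into three non-zero traceless quadratic forms. As $|z|^2$ is irreducible for $p\ge3$, it does not divide this product. The product therefore has a non-zero harmonic component of degree six. By duality, a suitable $Y$ makes the second factor any prescribed symmetric trilinear form on $E$.

Let $e_1,e_2$ be an orthonormal basis of $E$, with coordinates $\xi_1,\xi_2$. We can thus add $t\xi_1^2e_1$ to $Q$ without changing $J$. Use the complex coordinate $\zeta=\xi_1+i(\xi_1+\xi_2)$, and write $Q=a_{20}\zeta^2+a_{11}\zeta\bar\zeta+a_{02}\bar\zeta^2$.

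The added term is $t(1+i)(\zeta+\bar\zeta)^2/4$. So $\operatorname{Im}(a_{20}a_{11})$ is a polynomial in $t$ with leading term $t^2/4$. Fix a small $t$ for which
$$\operatorname{Im}(a_{20}a_{11})\ne0. \tag{B12}$$

*Step 2: separating the left and right eigenspaces.* Since $E\subset V$, we have $q_1,q_2\in\mathcal R$. Also $\int q_1f\,d\nu=0$, by the symmetry of $f_0$ and the choice of $Y$.

We claim that $q_1\notin q_1\mathcal R+q_2\mathcal R$. If $q_1(1-r)=q_2r'$ with $r,r'\in\mathcal R$, coprimality makes $1-r$ a constant multiple of $q_2$. Taking normal means gives $1=0$.

By Lemma 2, we can therefore make a small perturbation whose functional vanishes on $q_1\mathcal R+q_2\mathcal R$ but not on $q_1$. By (B4), $J$ is still the identity on $E$. Its other eigenvalues stay in the unit disc, and (B12) persists. Let $e=(0,I)$, and let $\xi\in E$ correspond to $q_1$. Then (B4) gives
$$\langle Je,\xi\rangle-\langle J\xi,e\rangle=p\int q_1f\,d\nu\ne0 .$$
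So the eigenspace $E'$ of the adjoint of $J$ for the eigenvalue one differs from $E$.

Let $r_1,r_2$ be a basis of $\{r_{\xi'}:\xi'\in E'\}$. The four products $q_ir_j$ are linearly independent. Indeed, a non-trivial relation $q_1r+q_2r'=0$ makes $(r,r')$ a non-zero multiple of $(q_2,-q_1)$, which forces $E'=E$.

*Step 3: rotation.* The pairing of $E$ with $E'$ is non-degenerate. By (B4), Lemma 2 and Step 2, we can therefore prescribe $\Pi\,\Delta J|_E$ freely, where $\Delta J$ is the change in the Jacobian. Take a perturbation, linear in two real parameters $(s,t)$, for which this map is $\zeta\mapsto(s+it)\zeta$.

A centre manifold at $s=t=0$, with the parameters included, gives a $C^5$ family of planar maps fixing zero. With $\epsilon=|s|+|t|$, their linear part is $1+s+it+O(\epsilon^2)$, where the error is real-linear. Their quadratic part is $Q+O(\epsilon)$, and their cubic part is bounded.

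The determinant of the linear part is $1+2s+O(\epsilon^2)$. It crosses one transversally along a curve $s=s(t)=O(t^2)$. On this curve, a linear change of coordinate within $O(t)$ of the identity turns the linear part into $e^{i\tau}$, with $\tau=t+O(t^2)$. Formula (A1) then gives
$$l_1=-\operatorname{Im}(a_{20}a_{11})/t+O(1),$$
with the coefficients of $Q$ on the right. By (B12), this is negative for all small $t$ of one sign. Increasing $s$ moves the critical eigenvalues outside the unit circle. □

**Proof of Theorem 4** Lemma 3 and Fact 2 give a positive $f$ for which $T_f$ has an asymptotically stable invariant closed curve without fixed points. In Steps 1–3 we assume that $g$ vanishes at infinity, and arrange that the default orbit tends to such a curve. Step 4 passes to samples in both cases.

Apply Fact 1 to $T_{f_0}$, with $\varrho$ larger than the rate in Lemma 1(a). For a large fixed $k_0$, put
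$$L(f)=\Psi\big(T_f^{k_0}\theta_1(f),\,T_f\big),$$
so that $L(f_0)=0$. If $h\in C_c^\infty$ and $M_h(\theta_*)=0$, then
$$DL(f_0)[h]=D_\theta\Psi\;DT_{f_0}^{k_0}\;D\theta_1(f_0)[h]+O(\|M_h\|_{C^3}), \tag{B13}$$
where the norm is taken on a fixed compact subset of $\Theta$.

*Step 1: the starting point controls $L$.* At an invariant $\theta$, the map $DT_{f_0}(\theta)$ preserves $V$. Let $0\ne\xi\in V$. The polynomial $q_\xi$ is non-zero and has zero group average.

The mean of this fixed polynomial under the density proportional to $g(b_{\theta'})f_0$ is a smooth function of $T_{f_0}(\theta')$. It vanishes at $\theta'=\theta$, and its derivative there in the direction $\xi$ is a positive multiple of $\int q_\xi^2f_0\,d\nu_\theta$.

This integral is positive. Indeed, the support of $\nu_\theta$ contains an ellipsoid $\{b_\theta=x\}$, and a quadratic vanishing on it is a multiple of the invariant polynomial $b_\theta-x$. So $DT_{f_0}(\theta)$ is bijective on $V\supset E$. The default orbit of $f_0$ consists of invariant points, and hence $D_\theta\Psi\,DT_{f_0}^{k_0}$ maps onto $E$.

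*Step 2: the tails control the starting point.* Let $\phi\in C_c^\infty(\mathbb R^p\setminus\{0\})$ be odd or even. Put $h_R(z)=R^{-p-d}\phi(z/R)$, with $d=1$ in the odd case and $d=2$ in the even case.

As $R\to\infty$, the moments of $h_R$ of order $d$ equal those of $\phi$, and its other moments of order at most two tend to zero. The limits of $D\theta_1(f_0)[h_R]$ therefore span the tangent space of $\Theta$.

On the other hand, for $j\le2$,
$$\int g(b_\theta)(z-\mu)^{\otimes j}h_R\,dz=R^{j-d}\det(S)^{1/2}\int g(R^2|y|^2)(S^{1/2}y)^{\otimes j}\phi(\mu/R+S^{1/2}y)\,dy .$$
For $\theta$ in a compact set and large $R$, the integrand is supported in a fixed annulus, where $g(R^2|y|^2)\to0$ uniformly. The factor $R^{j-d}$ is bounded unless $j=2$ and $d=1$. In that case the integral with $\mu/R$ replaced by zero vanishes by oddness, and subtracting it gains a factor $1/R$. The same bounds hold for derivatives in $\theta$. Thus $\|M_{h_R}\|_{C^3}\to0$.

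The 3-jets at $\theta_*$ of the functions $M_h$, $h\in C_c^\infty$, form a finite-dimensional space. Using a fixed linear right inverse, we cancel the 3-jet of $M_{h_R}$ by a correction that tends to zero. By (B13) and Step 1, we obtain $h_1,h_2\in C_c^\infty$ such that $M_{h_1},M_{h_2}$ have zero 3-jet at $\theta_*$ and $DL(f_0)[h_1],DL(f_0)[h_2]$ span $E$.

*Step 3: landing on the curve.* Take $f_1$ from Lemma 3 close to $f_0$. The implicit function theorem gives small $c_1,c_2$ such that $f_2=f_1+c_1h_1+c_2h_2$ is positive and $L(f_2)=0$. The derivative of $L$ in $(c_1,c_2)$ is still invertible there.

The maps $T_{f_1}$ and $T_{f_2}$ have the same 3-jet at $\theta_*$. So Fact 2 applies at $f_2$, with $U$ taken from Fact 1. Since $L(f_2)=0$, the default orbit of $f_2$ stays in $U$ after $k_0$ steps and eventually enters $U_1$.

Now change $f_1$ slightly so that the critical eigenvalues leave the unit disc. Then change $(c_1,c_2)$ slightly so that $L\ne0$, which does not affect the eigenvalues. Call the result $f$. By continuity and Fact 2, its default orbit still stays in $U$ after $k_0$ steps, and tends either to the invariant curve or to $\theta_*$.

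In the second case it would lie on the stable manifold of a hyperbolic fixed point and converge at rate $O(\varrho^k)$. That would give $L(f)=0$. So it tends to the curve.

*Step 4: sampling.* Normalize $f$ to a density and let $\theta^\circ$ lie on the curve. Being asymptotically stable and free of fixed points, the curve has a compact neighbourhood $K$ such that $T_f(K)\subset\operatorname{int}K$ and $|T_f(\theta)-\theta|\ge2\delta'>0$ on $K$.

The sets $\{z:g\{b_\theta(z)\}>t\}$ are ellipsoids or trivial, so they form a Vapnik–Chervonenkis class. Integrating over $0<t<g(0)$, the uniform law of large numbers shows that the sample version of $M_f$ converges almost surely, uniformly in $\theta$. Hence the sample map $T_n$ converges to $T_f$ uniformly on compact sets.

For large $n$, therefore, $T_n(K)\subset K$ and $|T_n(\theta)-\theta|\ge\delta'$ on $K$. Any run that enters $K$ oscillates, which proves (i).

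For fixed $x>0$, the ellipsoid $\{b_\theta\le x\}$ determines $\theta$. The $f$-probability of the symmetric difference of two such ellipsoids is thus continuous and positive on the compact set $\{\theta,\theta'\in K:|\theta-\theta'|\ge\delta'\}$. The uniform law of large numbers gives (ii).

Finally, suppose $g$ vanishes at infinity. By Step 3, the $N$th point of the default orbit lies in $\operatorname{int}K$ for some $N$. The sample mean and covariance matrix converge to $\theta_1(f)$. So for large $n$ the run from equal weights has $\theta_N\in K$, which proves (iii). □

**Proof of Theorem 1** Theorems 2(ii) and 3 show that (b) implies (a), and (a) trivially implies (c). By Theorem 4(i), (a) implies (b). When $g$ vanishes at infinity, Theorem 4(iii) shows that (c) implies (b). □
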